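# Persistence of isolated solutions and metric regularity in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $F$ be a closed multifunction between Banach spaces such that, near a reference point, the solutions of every inclusion $y\in F(x)$ are isolated. We prove that $F$ is metrically regular as soon as it stays topologically open, on one fixed neighbourhood, under all small linear perturbations of rank at most one. The regularity modulus is exactly the size of perturbation needed to destroy openness arbitrarily near the point. Hence, for such $F$, any error bound that holds uniformly under small affine perturbations improves to a linear one. For multifunctions from a Hilbert space to itself, self-adjoint perturbations may be used instead. For $F:\mathbb R^n\rightrightarrows\mathbb R^m$ and rank-one perturbations, isolatedness may be replaced by finiteness of the $m$-dimensional Hausdorff measure of the graph. Neither countable solution sets nor $\sigma$-finite measure suffice. We apply the results to Hölder metric subregularity in Asplund spaces, when solutions other than the reference point are isolated, and to critical points of functions with locally closed subdifferential graph that are semialgebraic or have isolated critical points under tilts.

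**Keywords** Metric regularity · Pseudo/Hölder metric subregularity · Open mapping · Radius theorem · Stability

**Mathematics Subject Classification** 49J53 · 49K40 · 90C31

## 1 Introduction

Error bounds turn a small residual into a small distance to the solution set. Since data are seldom exact, one needs to know which error bounds survive a perturbation. Let $X,Y$ be real Banach spaces, let $F:X\rightrightarrows Y$ have closed graph and let $(\bar x,\bar y)\in\operatorname{gph}(F)$. The multifunction $F$ is *metrically regular* at $(\bar x,\bar y)$ if, for some $\tau,\delta>0$,
$$\tau d(x,F^{-1}(y))\le d(y,F(x))\quad\forall (x,y)\in B(\bar x,\delta)\times B(\bar y,\delta).\tag{1.1}$$
We write $\operatorname{reg}(F,\bar x,\bar y)$ for the supremum of such $\tau$, and set it equal to $0$ if there is none. This property survives all perturbations with small Lipschitz constant (cf. [4,13,18]).

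Weaker estimates are far more common. For $p\ge1$, $F$ is *Hölder*, respectively *pseudo*, *metrically subregular of order $p$* at $(\bar x,\bar y)$ if, for some $\tau>0$ and all $x$ near $\bar x$,
$$\tau d(x,F^{-1}(\bar y))^p\le d(\bar y,F(x)),\quad\text{respectively}\quad \tau\|x-\bar x\|^{p-1}d(x,F^{-1}(\bar y))\le d(\bar y,F(x)).\tag{1.2}$$
Both properties can be destroyed by small smooth perturbations. For $p=1$ their stability is studied in [3,9,10]. For general $p$, Zhang and Zhu [21] characterized the stability of pseudo metric subregularity by a limit critical set, and raised the corresponding problem for the Hölder property. Behind that problem lies a more basic one: *does giving up the linear rate gain any stability at all?*

We give up the rate entirely and ask only that solutions do not disappear.

**Definition 1.1** Let $W\subset X\times Y$ be open and let $A:X\to Y$ be a bounded linear operator.

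(i) $F+A$ is *open on $W$* if $(F+A)(B(x,r))$ is a neighbourhood of $y+Ax$ for all $(x,y)\in\operatorname{gph}(F)\cap W$ and all $r>0$.

(ii) $F$ is *discrete on $W$* if $x$ is an isolated point of $F^{-1}(y)$ for all $(x,y)\in\operatorname{gph}(F)\cap W$.

**Example 1.1** (a) For $F(x_1,x_2)=x_1^2-x_2^2$, no function $F+A$ has a local extremum, so all of them are open. Yet $F$ is not metrically regular at the origin. Here the solutions are not isolated.

(b) The function $F(x)=x^3$ is discrete and open, but not metrically regular at the origin. Each $F+A$ is open near the origin. No single neighbourhood serves all small $A$, because $x^3-\varepsilon x$ has local extrema at $\pm\sqrt{\varepsilon/3}$.

Our main result says that for discrete multifunctions, failure of metric regularity always shows itself as in (b). If $F$ is discrete near $(\bar x,\bar y)$, then
$$\operatorname{reg}(F,\bar x,\bar y)=\sup_{W}\ \inf\{\|A\|\mid A\in\mathcal A,\ F+A\text{ is not open on }W\}.\tag{1.3}$$
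Here $W$ runs over the open neighbourhoods of $(\bar x,\bar y)$. The class $\mathcal A$ consists of the operators of rank at most one or, if $X=Y$ is a Hilbert space, may consist of the self-adjoint operators. So two qualitative properties, isolatedness and persistence of solutions, produce the linear estimate (1.1) with its best constant. Discreteness is required of $F$ only, not of its perturbations. There is no assumption of smoothness, convexity, compactness or definability, and the spaces need not be Asplund.

Earlier passages from openness to a rate rely on special structure. The Robinson–Ursescu theorem covers convex graphs (cf. [13]). Gowda and Sznajder [12] treated polyhedral multifunctions with convex range, and Dontchev and Rockafellar [5] treated affine variational inequalities over polyhedra. Lee and Pham [16] proved that open semialgebraic multifunctions with closed graph and locally closed range are Hölder metrically regular, and that the rate need not be linear. In nonlinear programming, Kojima's strong stability [15], which includes uniqueness for the perturbed problems, coincides with strong regularity under linear independence of the active gradients (cf. [14]).

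The closest general result is the radius theorem of Dontchev, Lewis and Rockafellar [4]. In finite dimensions it identifies $\operatorname{reg}(F,\bar x,\bar y)$ with the least norm of a linear perturbation that destroys *metric regularity* at the reference point. It does not say that any solution is lost. In infinite dimensions it fails for linear perturbations [13, Theorem 5.61], although it holds for Lipschitz perturbations in Asplund spaces [11]. In (1.3) the point of failure may move, and what fails is solvability itself.

Section 2 collects the tools. Section 3 proves (1.3), its consequence for error bounds and a variant for graphs of finite measure, and gives an example showing the limits of both hypotheses. Section 4 returns to the stability problem of [21], and Sect. 5 deals with critical points.

## 2 Notations and preliminaries

Throughout, $X,Y$ are nontrivial real Banach spaces and $F:X\rightrightarrows Y$ has closed graph. The results of Sect. 3 are local, so they apply equally to locally closed graphs. Open and closed balls are written $B(x,r)$ and $B[x,r]$, and $\inf\emptyset=+\infty$. We denote by $\mathcal R$ the bounded operators $X\to Y$ of rank at most one. If $X=Y$ is a Hilbert space, $\mathcal S$ denotes the bounded self-adjoint operators.

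Put $\pi_A(x,y):=y+Ax$. Then $F+A$ is open on $W$ exactly when $\pi_A:\operatorname{gph}(F)\cap W\to Y$ is an open map.

Let $\kappa>0$. We say that $F$ *has rate $\kappa$* at $(x,y)\in\operatorname{gph}(F)$ if, for each $\theta\in(0,\kappa)$, every $y'$ close enough to $y$ admits $x'\in F^{-1}(y')$ with $\theta\|x'-x\|\le\|y'-y\|$. This is the pointwise property called semiregularity in [2]. If $\operatorname{reg}(F,\bar x,\bar y)>\kappa$, then $F$ has rate $\kappa$ at all graph points near $(\bar x,\bar y)$.

**Lemma 2.1** (Ekeland [7]) *Let $g$ be a real lower semicontinuous function, bounded below, on a complete metric space $(K,\mathsf d)$, and let $z\in K$. There is $\hat z\in K$ such that $g(\hat z)+\mathsf d(\hat z,z)\le g(z)$ and $g(z')+\mathsf d(z',\hat z)>g(\hat z)$ for all $z'\ne\hat z$.*

The next lemma combines the Lyusternik–Graves theorem with the known passage from pointwise to uniform rates (cf. [2,13]). We prove it in the form needed here.

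**Lemma 2.2** *Let $F$ have rate $\kappa$ at every graph point in an open set $O$. Let $f:X\to Y$ be $\lambda$-Lipschitz and $0<c<\kappa-\lambda$. If $y\in F(x)$ and $B[x,r]\times B[y,\kappa r]\subset O$, then*
$$B[y+f(x),cr]\subset(F+f)(B[x,r]).$$

*Proof* Let $w\in B[y+f(x),cr]$ and $\theta:=\lambda+c$. Give $\operatorname{gph}(F)$ the metric $\mathsf d=c\max\{\|\xi-\xi'\|,\|\eta-\eta'\|/\theta\}$. Apply Lemma 2.1 to $g(\xi,\eta):=\|\eta+f(\xi)-w\|$, starting from $(x,y)$. The resulting point $(\xi,\eta)$ lies in $B[x,r]\times B[y,\theta r]\subset O$.

Suppose that $g(\xi,\eta)>0$. Move $\eta$ a small distance $s>0$ towards $w-f(\xi)$ to obtain $\eta'$, and choose $\xi'\in F^{-1}(\eta')$ with $\|\xi'-\xi\|\le s/\theta$. The two graph points are at distance $cs/\theta$, while $g$ decreases by at least $s-\lambda s/\theta=cs/\theta$. This contradicts Lemma 2.1. Hence $w\in(F+f)(\xi)$. □

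Linear openness around a point is equivalent to metric regularity, with the same modulus [13]. So, under the hypothesis of Lemma 2.2,
$$\operatorname{reg}(F,\cdot,\cdot)\ge\kappa\ \text{ on }\operatorname{gph}(F)\cap O,\quad\text{and}\quad F+A\text{ is open on }O\text{ whenever }\|A\|<\kappa.\tag{2.1}$$

Rank-one perturbations are useful because they preserve the inverse image of a line.

**Lemma 2.3** *Let $w\in Y$, let $e\in Y$ be a unit vector and let $a\in X^*$. If $F+A+\langle a,\cdot\rangle e$ is open on $W$, then the real function $t+\langle a,x\rangle$ is an open map on*
$$\Sigma:=\{(x,t)\in X\times\mathbb R\mid (x,w+te-Ax)\in\operatorname{gph}(F)\cap W\}.$$

*Proof* Put $A':=A+\langle a,\cdot\rangle e$. The map $(x,t)\mapsto(x,w+te-Ax)$ is a homeomorphism of $\Sigma$ onto $\operatorname{gph}(F)\cap W\cap\pi_{A'}^{-1}(w+\mathbb Re)$. On this set $\pi_{A'}$ equals $w+(t+\langle a,x\rangle)e$. An open map restricted to the full inverse image of a subset is open as a map into that subset. □

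The regular normal cone $\hat N(\Omega,z)$ consists of the functionals $z^*$ with $\langle z^*,z'-z\rangle\le o(\|z'-z\|)$ for $z'\in\Omega$. If $F$ has rate $\kappa$ at $(x,y)$, then testing with $y'=y-sv$, $\|v\|=1$, $s\downarrow0$, gives
$$\|x^*\|\ge\kappa\|y^*\|\quad\forall(x^*,-y^*)\in\hat N(\operatorname{gph}(F),(x,y)).\tag{2.2}$$

Following [21], we write $(0,0)\in CrF(\bar x,\bar y,p)$ if there are graph points $(x_k,y_k)$ with $\bar x\ne x_k\to\bar x$, and normals $(x_k^*,-y_k^*)\in\hat N(\operatorname{gph}(F),(x_k,y_k))$ with $\|y_k^*\|=1$, such that
$$\frac{\|y_k-\bar y\|}{\|x_k-\bar x\|^p}\to0\quad\text{and}\quad\frac{\|x_k^*\|}{\|x_k-\bar x\|^{p-1}}\to0.$$

**Lemma 2.4** ([21, Theorem 3.2]) *Let $X,Y$ be Asplund spaces and $(0,0)\notin CrF(\bar x,\bar y,p)$. If $f$ is $C^1$, $f(\bar x)=0$ and $\|\nabla f(x)\|=o(\|x-\bar x\|^{p-1})$, then $F+f$ is pseudo metrically subregular of order $p$ at $(\bar x,\bar y)$.*

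Finally, we recall three facts about the Hausdorff measures $\mathcal H^s$ in Euclidean spaces. They are used only in Theorem 3.2 (see [17, Theorems 6.2, 7.7 and 15.21] and [8, Theorem 3.14]).

**Lemma 2.5** (i) *If $\mathcal H^m(E)<\infty$ and $P$ is a Lipschitz map into $\mathbb R^{m-1}$, then $\mathcal H^1(E\cap P^{-1}(b))<\infty$ for almost all $b$.*

(ii) *A compact connected set of finite $\mathcal H^1$-measure is covered, up to an $\mathcal H^1$-null set, by countably many one-dimensional $C^1$ submanifolds.*

(iii) *If $E$ is a Borel set and $\mathcal H^1(E)<\infty$, then $\mathcal H^1(E\cap B[z,r])=o(r)$ for $\mathcal H^1$-almost all $z\notin E$.*

## 3 The stability of openness under linear perturbation

Fix an open set $W\subset X\times Y$ and $\kappa>0$, and put $G:=\operatorname{gph}(F)\cap W$. Let $Z\subset G$ be the closure, relative to $W$, of the set of points of $G$ at which $F$ does not have rate $\kappa$. We aim to show that $Z$ is empty.

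We say that an operator $A$ *separates on* a set $N\subset W$ if
$$z\in Z\cap N,\quad z'\in G\cap N,\quad \pi_Az=\pi_Az'\quad\Longrightarrow\quad z=z'.$$
Baire's theorem will provide a portion of $Z$ on which the zero operator separates. This way of removing a closed exceptional set is borrowed from the proof of the Looman–Menchoff theorem (cf. [20]). The main step is the following lemma, which transports separation along rank-one segments. Its neighbourhood does not depend on the segment.

**Lemma 3.1** *Let $0<\theta<\kappa$, $\|A\|\le\theta$ and $z_0=(x_0,y_0)\in Z$. Suppose that $F+A$ is open on $W$ and that $A$ separates on a neighbourhood of $z_0$. Then $z_0$ has an open neighbourhood $N'$ with the following property: if $R\in\mathcal R$, $\|A+R\|\le\theta$ and $F+A+sR$ is open on $W$ for all $s\in[0,1]$, then $A+R$ separates on $N'$.*

*Proof* Fix $c\in(0,\kappa-\theta)$ and put $w_0:=\pi_Az_0$. Choose $\rho>0$ such that
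$$Q:=\{z=(x,y)\mid\|x-x_0\|\le\rho,\ \|\pi_Az-w_0\|\le\rho\}$$
lies in $W$ and $A$ separates on $Q$. By openness there is a positive $\delta\le\min\{\rho,c\rho/4\}$ with
$$B(w_0,\delta)\subset(F+A)(B(x_0,\rho/2)).\tag{3.1}$$
Define $N':=\{z=(x,y)\mid\|x-x_0\|<\rho/2,\ \|\pi_Az-w_0\|<\delta\}$.

Let $R$ be as in the statement. Suppose that $\pi_{A+R}$ takes the same value at two distinct points $z_1=(x_1,y_1)\in Z\cap N'$ and $z_2=(x_2,y_2)\in G\cap N'$. Put $w_i:=\pi_Az_i$. Then $w_2-w_1=-R(x_2-x_1)$, and this vector is nonzero because $A$ separates on $Q$. With $L:=\|w_2-w_1\|<2\delta$ and $e:=(w_2-w_1)/L$, we can therefore write
$$R=\langle a,\cdot\rangle e,\qquad\langle a,x_2-x_1\rangle=-L.$$
Consider the closed set and the functions
$$\Gamma:=\{(x,t)\in B[x_0,\rho]\times[0,L]\mid w_1+te\in(F+A)(x)\},\qquad \ell_s(x,t):=t+s\langle a,x-x_1\rangle .$$
We identify $(x,t)\in\Gamma$ with $(x,w_1+te-Ax)\in G\cap Q$. Thus $\Gamma$ is a subset of the set $\Sigma$ of Lemma 2.3 with $w=w_1$, and each $\ell_s$, $s\in[0,1]$, is open on $\Sigma$. Note that $\ell_1(x_1,0)=\ell_1(x_2,L)=0$. We shall reach a contradiction by an argument of Rolle type. Since $\Gamma$ need not be compact, we first find a compact subset that controls the values of $\ell_s$.

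*Step 1: the levels that meet $Z$.* Let $T$ be the set of $t\in[0,L]$ for which some $(x,t)\in\Gamma$ belongs to $Z$. Then $0\in T$. For $t\in T$, separation shows that there is exactly one $x$ with $(x,t)\in\Gamma$. Call it $\sigma(t)$. By (3.1), $\|\sigma(t)-x_0\|<\rho/2$.

Let $t_k\in T$ and $t_k\to t$. By (3.1) there is $(x,t)\in\Gamma$ with $\|x-x_0\|<\rho/2$. Since $\ell_0$ is open, there are $\xi_k\to x$ with $(\xi_k,t_k)\in\Gamma$ for large $k$. Necessarily $\xi_k=\sigma(t_k)$. As $Z$ is closed in $W$, we get $t\in T$ and $x=\sigma(t)$. Hence $T$ is compact and $\sigma$ is continuous.

*Step 2: small moves outside $Z$.* Let $(x,t)\in\Gamma$ with $t\notin T$. The map
$$f(\xi):=A\xi+\max\{\langle a,\xi-x\rangle,0\}e$$
is continuous and is affine on two half-spaces, with linear parts $A$ and $A+R$. So it is $\theta$-Lipschitz. Apply Lemma 2.2 with $O=W\setminus Z$. For every small $h>0$ we obtain $\xi$ with $c\|\xi-x\|\le h$ and $w_1+(t-h)e\in(F+f)(\xi)$. Put $t':=t-h-\max\{\langle a,\xi-x\rangle,0\}$. This gives points $(\xi,t')\in\Sigma$, arbitrarily close to $(x,t)$, with
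$$t'<t,\qquad c\|\xi-x\|\le t-t',\qquad\ell_1(\xi,t')<\ell_1(x,t).\tag{3.2}$$
Replacing $\max$ by $\min$ and $t-h$ by $t+h$, we also get points of $\Sigma$ arbitrarily close to $(x,t)$ with
$$t'>t,\qquad c\|\xi-x\|\le t'-t,\qquad\ell_1(\xi,t')>\ell_1(x,t).\tag{3.3}$$

*Step 3: comparison with the nearest levels in $T$.* Let $(x,t)\in\Gamma$ with $\|x-x_0\|<\rho/2$. Put $\alpha:=\max(T\cap[0,t])$ and, if $T\cap[t,L]\neq\emptyset$, put $\beta:=\min(T\cap[t,L])$. We claim that
$$\ell_s(\sigma(\alpha),\alpha)\le\ell_s(x,t)\le\ell_s(\sigma(\beta),\beta)\quad\forall s\in[0,1],\tag{3.4}$$
the second inequality being asserted only when $\beta$ exists. Since $\ell_s=(1-s)\ell_0+s\ell_1$, it suffices to treat $s=1$.

Give the closed set
$$K:=\{(\xi,t')\in\Gamma\mid\alpha\le t'\le t,\ \ell_1(\xi,t')\le\ell_1(x,t)\}$$
the metric induced by the norm $\max\{c\|\xi\|,|t'|\}$. Apply Lemma 2.1 to $\ell_0$, starting from $(x,t)$. The resulting point $(\hat x,\hat t)$ satisfies $c\|\hat x-x\|\le t-\hat t<2\delta$, so $\|\hat x-x_0\|<\rho$.

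If $\hat t>\alpha$, then $\hat t\notin T$. By (3.2) there is then a point $(\xi,t')\in K$ whose distance from $(\hat x,\hat t)$ equals $\hat t-t'>0$. This contradicts Lemma 2.1. Hence $\hat t=\alpha$ and $\hat x=\sigma(\alpha)$, which proves the first inequality.

For the second, apply the same argument to $-\ell_0$ on $\{(\xi,t')\in\Gamma\mid t\le t'\le\beta,\ \ell_1(\xi,t')\ge\ell_1(x,t)\}$, using (3.3).

*Step 4: the contradiction.* Let $\gamma:=\max T$. We have
$$\gamma>0\quad\text{and}\quad\ell_1(\sigma(\gamma),\gamma)\le0.$$
This is clear if $\gamma=L$, because then $\sigma(L)=x_2$. If $\gamma<L$, make a small move (3.2) from $(x_2,L)$ and apply (3.4) at the new point. This gives $\ell_1(\sigma(\gamma),\gamma)<0$, which also excludes $\gamma=0$.

Since $\ell_0(\sigma(\gamma),\gamma)=\gamma>0$, there is $s\in(0,1]$ with
$$\ell_s(\sigma(\gamma),\gamma)=0=\ell_s(\sigma(0),0).$$
Let $M_-\le0\le M_+$ be the minimum and the maximum of $\ell_s(\sigma(t),t)$ over $T$. They are attained by Step 1. The set
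$$\Omega:=\{(x,t)\in\Gamma\mid\|x-x_0\|<\rho/2,\ 0<t<\gamma\}$$
is open in $\Sigma$, and it is nonempty by (3.1). So $\ell_s(\Omega)$ is a nonempty open subset of $\mathbb R$. By (3.4) it lies in $[M_-,M_+]$, and hence in $(M_-,M_+)$. In particular one of $M_-,M_+$ is nonzero. That value is attained at some $t\in T\cap(0,\gamma)$, so it belongs to $\ell_s(\Omega)$, a contradiction. □

We can now prove the main theorem.

**Theorem 3.1** *Let $F$ be discrete on $W$. Assume one of the following:*

(a) *$F+A$ is open on $W$ for every $A\in\mathcal R$ with $\|A\|<\kappa$;*

(b) *$X=Y$ is a Hilbert space, and $F+A$ is open on $W$ for every $A\in\mathcal S$ with $\|A\|<\kappa$.*

*Then $F$ has rate $\kappa$ at every $(x,y)\in G$, and $\operatorname{reg}(F,x,y)\ge\kappa$.*

*Proof* By (2.1) it is enough to prove that $Z=\emptyset$. Suppose otherwise. For $k\in\mathbb N$, let $Z_k$ be the set of $(x,y)\in Z$ for which no $(x',y)\in G$ satisfies $0<\|x'-x\|<1/k$. By discreteness these sets cover $Z$.

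Each $Z_k$ is closed in $Z$. Indeed, let $Z_k\ni(x_j,y_j)\to(x,y)\in Z$, and suppose that $(x',y)\in G$ with $0<\|x'-x\|<1/k$. Since $F$ is open on $W$, there are $x_j'\to x'$ with $(x_j',y_j)\in G$ for large $j$. This contradicts $(x_j,y_j)\in Z_k$.

The set $Z$ is closed in an open subset of a Banach space, so it is a Baire space. Hence there are $k$ and an open set $N\subset W$ with $\emptyset\ne Z\cap N\subset Z_k$. We may take $N$ so small that its projection to $X$ has diameter less than $1/k$. Then the zero operator separates on $N$. By the definition of $Z$, the set $N$ contains a point $z_0=(x_0,y_0)\in Z$ at which $F$ does not have rate $\kappa$.

Fix $\theta\in(0,\kappa)$. We claim that $z_0$ has an open neighbourhood $N''$ such that
$$\theta\|u\|\le\|v\|\quad\text{whenever }z_0+(u,v)\in G\cap N''.\tag{3.5}$$

In case (a), Lemma 3.1 with $A=0$ gives $N''$ on which every $R\in\mathcal R$ with $\|R\|\le\theta$ separates. If $\|v\|<\theta\|u\|$, the Hahn–Banach theorem provides such an $R$ with $v+Ru=0$. This proves (3.5).

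In case (b), write $P_e:=\langle e,\cdot\rangle e$ for unit vectors $e$. Lemma 3.1 with $A=0$ gives $N'$ on which all the operators $\theta P_e$ separate. For $u\ne0$ and $e=u/\|u\|$ we have $\theta u=\theta P_eu$. Hence $\theta I$ also separates on $N'$.

Now apply Lemma 3.1 again, with $A=\theta I$. The operators $\theta I-\lambda P_e$, $0\le\lambda\le2\theta$, are self-adjoint and have norm at most $\theta$. So all of them separate on one neighbourhood $N''$. If $\|v\|<\theta\|u\|$, then $w:=v+\theta u\ne0$ and
$$\|w\|^2-2\theta\langle w,u\rangle=\|v\|^2-\theta^2\|u\|^2<0.$$
With $e:=w/\|w\|$ and $\lambda:=\|w\|^2/\langle w,u\rangle\in(0,2\theta)$, we get $v+(\theta I-\lambda P_e)u=0$. This proves (3.5) in case (b).

Since $F$ is open on $W$, every $y'$ near $y_0$ admits $x'$ with $(x',y')\in G\cap N''$. By (3.5), $\theta\|x'-x_0\|\le\|y'-y_0\|$. As $\theta<\kappa$ was arbitrary, $F$ has rate $\kappa$ at $z_0$, a contradiction. □

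In Euclidean spaces, discreteness can be replaced by a condition that requires no knowledge of the solutions. With $m=n$, it holds locally for every sum of a locally Lipschitz map and a maximal monotone operator, by Minty's parametrization.

**Theorem 3.2** *Let $X=\mathbb R^n$, $Y=\mathbb R^m$ and $\mathcal H^m(G)<\infty$. If $F+A$ is open on $W$ for every $A\in\mathcal R$ with $\|A\|<\kappa$, then the conclusion of Theorem 3.1 holds.*

*Proof* Fix $(x_0,y_0)\in G$ and put $D(y):=d(x_0,F^{-1}(y))$. Choose $\rho>0$ and an open ball $V$ about $y_0$ such that $B(x_0,\rho)\times V\subset W$ and $D<\rho$ on $V$. On $V$, the function $D$ is lower semicontinuous because $F$ is closed, and upper semicontinuous because $F$ is open. It suffices to show that $D$ is $1/\kappa$-Lipschitz on $V$, for then $F$ has rate $\kappa$ at $(x_0,y_0)$.

Fix a unit vector $e$. By Lemma 2.5(i), for almost all $b\perp e$ the locally compact set
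$$\Gamma:=\{(x,t)\mid x\in B(x_0,\rho),\ b+te\in F(x)\cap V\}$$
has finite $\mathcal H^1$-measure. Since $D$ is continuous, we need only prove the Lipschitz bound along the corresponding lines $b+\mathbb Re$. By Lemma 2.3, no function $\ell_a(x,t):=t+\langle a,x\rangle$ with $\|a\|<\kappa$ has a local extremum on $\Gamma$.

Cover $\Gamma$ by countably many open balls $B$ for which $K:=\Gamma\cap\overline B$ is compact. Every component of $K$ meets the boundary of $B$. Otherwise it would lie in a compact, relatively open subset of $K$ contained in $B$, and $\ell_0$ would have a local maximum there. Thus every component that meets $B$ has positive $\mathcal H^1$-measure, and there are only countably many of them. By Lemma 2.5(ii), $\Gamma$ is covered up to a null set by one-dimensional $C^1$ submanifolds $C_1,C_2,\dots$.

We claim that at almost every $z\in\Gamma\cap C_i$, a unit tangent vector $(u,\tau)$ to $C_i$ satisfies $|\tau|\ge\kappa\|u\|$. By Lemma 2.5(iii) we may assume that $\mathcal H^1((\Gamma\setminus C_i)\cap B[z,r])=o(r)$. The distance from $z$ is $1$-Lipschitz, so there are arbitrarily small spheres about $z$ that miss $\Gamma\setminus C_i$. Such a sphere, of radius $r$, meets $C_i$ in exactly two points $z_\pm$, and the direction of $z_+-z_-$ tends to $\pm(u,\tau)$ as $r\to0$.

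If $|\tau|<\kappa\|u\|$, then for such a small $r$ there is $a$ with $\|a\|<\kappa$ and $\ell_a(z_+)=\ell_a(z_-)$. The maximum and the minimum of $\ell_a$ on $\Gamma\cap B[z,r]$ must both be attained on the sphere, so they coincide. But then $z$ is a local extremum. This proves the claim.

Fix $\theta\in(0,\kappa)$. By the claim, $\Gamma$ is covered by an $\mathcal H^1$-null set $E_0$ and the graphs of countably many $1/\theta$-Lipschitz maps $\sigma_j$ defined on intervals. Consider $h(t):=D(b+te)$ on an interval $[t_1,t_2]$ with $b+[t_1,t_2]e\subset V$.

For $j\ge1$, let $E_j$ be the Borel set of $t\in[t_1,t_2]$ for which $j$ is the first index with $h(t)=\|\sigma_j(t)-x_0\|$. For any other $t$, the value $h(t)$ lies in the null set $\{\|x-x_0\|\mid(x,t')\in E_0\}$. The intermediate value theorem now gives
$$|h(t_2)-h(t_1)|\le\mathcal H^1(h([t_1,t_2]))\le\sum_{j\ge1}\frac{\mathcal H^1(E_j)}{\theta}\le\frac{t_2-t_1}{\theta}.$$
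Letting $\theta\uparrow\kappa$ completes the proof. □

The next theorem answers the question in the introduction for these classes of multifunctions.

**Theorem 3.3** *Let $(\bar x,\bar y)\in\operatorname{gph}(F)$, and assume one of the following:*

(H1) *$F$ is discrete near $(\bar x,\bar y)$ and $\mathcal A=\mathcal R$;*

(H2) *$F$ is discrete near $(\bar x,\bar y)$, $X=Y$ is a Hilbert space and $\mathcal A=\mathcal S$;*

(H3) *$X=\mathbb R^n$, $Y=\mathbb R^m$, $\operatorname{gph}(F)$ has finite $\mathcal H^m$-measure near $(\bar x,\bar y)$ and $\mathcal A=\mathcal R$.*

*Then (1.3) holds, and the following statements are equivalent:*

(i) *$F$ is metrically regular at $(\bar x,\bar y)$.*

(ii) *There are $\delta>0$ and a nondecreasing function $\varphi:[0,+\infty]\to[0,+\infty]$, positive on $(0,+\infty]$, such that*
$$\varphi\big(d(x,(F+f)^{-1}(\bar y))\big)\le d(\bar y,(F+f)(x))\quad\forall x\in B(\bar x,\delta)\tag{3.6}$$
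*for every $f=A(\cdot-\bar x)+b$ with $A\in\mathcal A$, $\|A\|<\delta$ and $\|b\|<\delta$.*

(iii) *There are $\kappa>0$ and an open neighbourhood $W$ of $(\bar x,\bar y)$ such that $F+A$ is open on $W$ for all $A\in\mathcal A$ with $\|A\|<\kappa$.*

*When they hold, $\varphi$ can be taken linear.*

*Proof* The inequality $\le$ in (1.3) follows from (2.1) and needs none of (H1)–(H3). The inequality $\ge$ follows from Theorem 3.1 or 3.2, after shrinking $W$. In particular, (i) and (iii) are equivalent.

(ii) $\Rightarrow$ (iii). Let $W:=B(\bar x,\min\{\delta,1/2\})\times B(\bar y,\delta/2)$. Take $(x,y)\in\operatorname{gph}(F)\cap W$ and $A\in\mathcal A$ with $\|A\|<\delta$. For $w$ near $y+Ax$, the vector $b:=\bar y+A\bar x-w$ has norm less than $\delta$. So (3.6) yields
$$\varphi\big(d(x,(F+A)^{-1}(w))\big)\le\|w-y-Ax\|.$$
Hence $d(x,(F+A)^{-1}(w))\to0$ as $w\to y+Ax$.

(i) $\Rightarrow$ (ii). Let $F$ have rate $3c$ at all graph points near $(\bar x,\bar y)$, and let $\delta\in(0,c)$ be small. For $f$ as in (ii), put $S:=(F+f)^{-1}(\bar y)$. Lemma 2.2 at $(\bar x,\bar y)$ gives $d(x,S)\le\delta+\delta/c$ for all $x\in B(\bar x,\delta)$.

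For such $x$ and any $y\in F(x)$, put $r:=\|y+f(x)-\bar y\|/c$. If $r\ge\delta+\delta/c$, then $d(x,S)\le r$. Otherwise $r$ and $\|y-\bar y\|$ are $O(\delta)$, uniformly in $x,y,f$. Lemma 2.2 then applies at $(x,y)$ and again gives $d(x,S)\le r$. Thus (3.6) holds with $\varphi(r)=cr$. □

The following example shows that "isolated" cannot be weakened to "countably many", and that "finite measure" cannot be weakened to "$\sigma$-finite measure".

**Example 3.1** For all $i,j\in\mathbb Z$, join the point $(i2^{-j},2^{-j})$ by segments to $(i2^{-j},2^{-j-1})$ and to $(i2^{-j}+2^{-j-1},2^{-j-1})$. Let $E\subset\mathbb R^2$ be the union of these segments and the axis $\mathbb R\times\{0\}$. The set $E$ is closed.

Every point $(x,h)\in E$ lies on a path $\{(\sigma(h'),h')\mid h'\ge0\}\subset E$ with $\sigma$ $1$-Lipschitz. For $h>0$, follow the segments upwards and downwards. For $h=0$, use the vertices $(\lfloor2^jx\rfloor2^{-j},2^{-j})$. Define the closed multifunction
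$$F(x):=\{h-x^2\mid(x,h)\in E\},\qquad W:=(-\tfrac14,\tfrac14)\times\mathbb R.$$

Let $|a|<1/2$. Where $|x|<1/4$, the function $h-x^2+ax$ strictly increases with $h$ along each of the paths. Near any point of $E$ it therefore takes all slightly larger values, and also all slightly smaller values if $h>0$. If $h=0$, it takes all slightly smaller values along the axis, where it is strictly concave. Thus $F+A$ is open on $W$ whenever $\|A\|<1/2$.

Within $W$, every set $F^{-1}(y)$ is at most countable, and $\operatorname{gph}(F)$ is a countable union of arcs of finite length. Nevertheless $d(0,F^{-1}(-s))=\sqrt s$ for $s>0$, so $F$ is not metrically regular at $(0,0)$.

**Remark 3.1** It is not enough that $\mathcal A$ can map any nonzero $u$ to any $v$ with norm $\|v\|/\|u\|$. Complex-linear maps of $\mathbb C=\mathbb R^2$ can do so, yet all the maps $z^2+az$ are open and discrete, while $z^2$ is not metrically regular at $0$. Theorem 3.1(b) depends on the rank-one segments contained in $\mathcal S$.

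## 4 The stability of Hölder metric subregularity under smooth perturbation

In [21] the perturbations vanish at $\bar x$ to a prescribed order, and the constants in the error bound may depend on the perturbation. We now adopt that setting, with perturbations that may be much smoother than $C^1$. For $p\in\mathbb N\cup\{\infty\}$, let $\mathcal F_p$ be the set of $C^p$ maps $f:X\to Y$ that vanish at $\bar x$ together with all their derivatives of order at most $p$.

**Theorem 4.1** *Let $X,Y$ be Asplund spaces and $(\bar x,\bar y)\in\operatorname{gph}(F)$. Suppose that $F$ is discrete on $W\setminus(\{\bar x\}\times Y)$ for some open neighbourhood $W$ of $(\bar x,\bar y)$. For $p\in\mathbb N$, the following statements are equivalent:*

(i) *$(0,0)\notin CrF(\bar x,\bar y,p)$.*

(ii) *For every $f\in\mathcal F_p$, $F+f$ is pseudo metrically subregular of order $p$ at $(\bar x,\bar y)$.*

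(iii) *For every $f\in\mathcal F_p$, $F+f$ is Hölder metrically subregular at $(\bar x,\bar y)$ of some order, which may depend on $f$.*

*Moreover, (iii) holds with $p=\infty$ if and only if (i) holds for some $p\in\mathbb N$.*

*Proof* Lemma 2.4 and Taylor's formula give (i) $\Rightarrow$ (ii). The implication (ii) $\Rightarrow$ (iii) holds because $\bar x\in(F+f)^{-1}(\bar y)$. This also proves the "if" part of the last assertion.

We prove the two converses together, taking $\bar x=0$ and $\bar y=0$. Put $p_k:=p$ if $p$ is finite and $p_k:=k$ if $p=\infty$. Suppose that $(0,0)\in CrF(0,0,p_k)$ for all $k$. We construct $f\in\mathcal F_p$ that violates (iii).

For each $k$, (2.2) provides graph points $(x,y)$, with $x\ne0$ arbitrarily small and $\|y\|<2^{-k}\|x\|^{p_k}$, at which $F$ fails to have some rate $\kappa<2^{-k}\|x\|^{p_k-1}$. Apply Theorem 3.1(a) on a small neighbourhood of such a point. Inductively we obtain graph points $(x_k,y_k)$ and operators $A_k=\langle a_k,\cdot\rangle e_k$, $\|a_k\|=1$, such that the openness condition for $F+A_k$ fails at $(x_k,y_k)$. With $t_k:=\|x_k\|$ and $t_0:=1$, they satisfy
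$$0<t_k<t_{k-1}/4,\qquad\|y_k\|<2^{-k}t_k^{p_k},\qquad\|e_k\|<2^{-k}t_k^{p_k-1}.$$
By the failure of openness, we can choose first $r_k\in(0,t_k/8)$ and then $w_k\in Y$ with $\|w_k-y_k\|<r_k^k$ and $\|w_k\|<2^{-k}t_k^{p_k}$, such that
$$w_k\notin F(x)+A_k(x-x_k)\quad\forall x\in B(x_k,r_k).\tag{4.1}$$

As in [9,21], we build cut-off functions from finitely many functionals. Choose unit functionals $q_k$ with $\langle q_k,x_k\rangle=t_k$. Let $\chi\in C^\infty(\mathbb R,[0,1])$ equal $1$ on $[-1/4,1/4]$ and vanish outside $(-1/2,1/2)$. Define
$$f_k(x):=\chi\Big(\frac{\langle a_k,x-x_k\rangle}{t_k}\Big)\prod_{i=1}^k\chi\Big(\frac{\langle q_i,x-x_k\rangle}{t_k}\Big)\,\big(A_k(x-x_k)-w_k\big).$$
By the Leibniz rule, $\sup_X\|\nabla^jf_k\|\le C_j(k+1)^j2^{-k}t_k^{p_k-j}$, with $C_j$ independent of $k$. So $f:=\sum_kf_k$ converges uniformly, together with its derivatives of every finite order $j\le p$. The factor containing $q_k$ makes $f_k$ vanish on $B(0,t_k/2)$. Hence $f\in\mathcal F_p$.

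Let $x\in B(x_k,r_k)$. For $i<k$ we have $\|x\|<t_i/2$. For $i>k$ we have $\langle q_k,x-x_i\rangle\ge t_k-r_k-t_i>t_i/2$. In both cases $f_i(x)=0$, and therefore $f(x)=A_k(x-x_k)-w_k$. By (4.1),
$$d(x_k,(F+f)^{-1}(0))\ge r_k,\qquad d(0,(F+f)(x_k))\le\|y_k-w_k\|<r_k^k.$$
Since $x_k\to0$ and $r_k<1/8$, $F+f$ is not Hölder metrically subregular of any order. □

For $p\ge2$ the discreteness assumption cannot be omitted.

**Example 4.1** Let $F(x_1,x_2,x_3):=x_1^2-x_2^2$. The points of the $x_3$-axis show that $(0,0)\in CrF(0,0,p)$ for every $p$. For $f\in\mathcal F_2$, the function $g:=F+f$ satisfies $\partial_{11}g\ge1$ and $\partial_{22}g\le-1$ near $0$. If $g(x)>0$, move parallel to the $x_2$-axis in a direction of nonpositive derivative. A zero of $g$ is reached within distance $\sqrt{2g(x)}$. If $g(x)<0$, use the $x_1$-axis and a direction of nonnegative derivative. So (iii) holds although (i) fails.

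## 5 Persistent critical points

In optimization one perturbs the objective function, so the derivative of the perturbation of the subdifferential is self-adjoint. This is the setting of Theorem 3.1(b).

Let $X$ be a Hilbert space and let $\partial$ denote the limiting subdifferential [18]. Call a critical point $x$ of a function $\psi$ *persistent* if, for every $r>0$, the function $\psi-\langle w,\cdot\rangle$ has a critical point in $B(x,r)$ for all sufficiently small $w$.

**Theorem 5.1** *Let $\phi:X\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous, let $0\in\partial\phi(\bar x)$, and let $\operatorname{gph}(\partial\phi)$ be closed near $(\bar x,0)$. Assume either that $\partial\phi$ is discrete near $(\bar x,0)$, or that $X=\mathbb R^n$ and $\phi$ is semialgebraic. Then the following statements are equivalent:*

(i) *$\partial\phi$ is metrically regular at $(\bar x,0)$.*

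(ii) *There is $\delta>0$ such that, for all $A\in\mathcal S$ and $b\in X$ of norm less than $\delta$, every critical point in $B(\bar x,\delta)$ of the function*
$$\phi(x)+\tfrac12\langle A(x-\bar x),x-\bar x\rangle+\langle b,x\rangle$$
*is persistent.*

*Proof* A point $x$ is critical for the perturbed function exactly when $y:=-A(x-\bar x)-b$ belongs to $\partial\phi(x)$. It is persistent exactly when $\partial\phi+A$ satisfies the condition of Definition 1.1(i) at $(x,y)$. So (ii) is equivalent to statement (iii) of Theorem 3.3 with $F=\partial\phi$ and $\mathcal A=\mathcal S$. By (2.1), it follows from (i) without further assumptions. In the discrete case the converse is Theorem 3.3.

It remains to show that (ii) implies discreteness in the semialgebraic case. The graph of $\partial\phi$ has dimension $n$ [6]. Hence $(\partial\phi)^{-1}(y)$ is finite for a dense set of $y$, and the finite fibres have at most $M$ points for some $M$ [1]. By (ii), $\partial\phi$ is open on a neighbourhood $W$ of $(\bar x,0)$. If $M+1$ graph points in $W$ had the same second coordinate $y$, then every fibre over a neighbourhood of $y$ would have at least $M+1$ points. This is impossible, so $\partial\phi$ is discrete on $W$. □

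Theorem 5.1 requires neither prox-regularity nor minimality of $\bar x$. Metric regularity in (i) cannot be replaced by strong metric regularity, since a metrically regular semialgebraic subdifferential may have several inverse branches (see the discussion in [19]).

## 6 Concluding remarks

For a closed multifunction with isolated solutions, an error bound that is uniform under small affine perturbations is as strong as metric regularity. Weaker estimates can be stable in this sense without metric regularity only if non-isolated solutions occur arbitrarily near the reference point. For $F:\mathbb R^n\rightrightarrows\mathbb R^m$, the graph must in addition have infinite $\mathcal H^m$-measure near that point.

Two questions are left open here. The first is whether Theorem 3.2, with $m=n$, remains true when only symmetric perturbations are allowed. The second is whether (1.3) holds for every continuous single-valued map $\mathbb R^n\to\mathbb R^n$, $n\ge2$, with no assumption on its fibres or on the measure of its graph.

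## References

1. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
2. Cibulka, R., Fabian, M., Kruger, A.Y.: On semiregularity of mappings. J. Math. Anal. Appl. **473**, 811–836 (2019)
3. Dontchev, A.L., Gfrerer, H., Kruger, A.Y., Outrata, J.V.: The radius of metric subregularity. Set-Valued Var. Anal. **28**, 451–473 (2020)
4. Dontchev, A.L., Lewis, A.S., Rockafellar, R.T.: The radius of metric regularity. Trans. Am. Math. Soc. **355**, 493–517 (2003)
5. Dontchev, A.L., Rockafellar, R.T.: Characterizations of strong regularity for variational inequalities over polyhedral convex sets. SIAM J. Optim. **6**, 1087–1105 (1996)
6. Drusvyatskiy, D., Lewis, A.S.: Semi-algebraic functions have small subdifferentials. Math. Program. **140**, 5–29 (2013)
7. Ekeland, I.: On the variational principle. J. Math. Anal. Appl. **47**, 324–353 (1974)
8. Falconer, K.J.: The Geometry of Fractal Sets. Cambridge University Press, Cambridge (1985)
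9. Gfrerer, H.: First order and second order characterizations of metric subregularity and calmness of constraint set mappings. SIAM J. Optim. **21**, 1439–1474 (2011)
10. Gfrerer, H., Kruger, A.Y.: Radius theorems for subregularity in infinite dimensions. arXiv:2206.10347
11. Gfrerer, H., Kruger, A.Y.: The radius of metric regularity revisited. arXiv:2210.13790
12. Gowda, M.S., Sznajder, R.: On the Lipschitzian properties of polyhedral multifunctions. Math. Program. **74**, 267–278 (1996)
13. Ioffe, A.D.: Variational Analysis of Regular Mappings. Springer, Cham (2017)
14. Jongen, H.Th., Klatte, D., Tammer, K.: Implicit functions and sensitivity of stationary points. Math. Program. **49**, 123–138 (1990)
15. Kojima, M.: Strongly stable stationary solutions in nonlinear programs. In: Robinson, S.M. (ed.) Analysis and Computation of Fixed Points, pp. 93–138. Academic Press, New York (1980)
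16. Lee, J.H., Pham, T.-S.: Openness, Hölder metric regularity and Hölder continuity properties of semialgebraic set-valued maps. SIAM J. Optim. **32**, 56–74 (2022)
17. Mattila, P.: Geometry of Sets and Measures in Euclidean Spaces. Cambridge University Press, Cambridge (1995)
18. Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation I. Springer, Berlin (2006)
19. Ouyang, W., Milzarek, A.: From metric to strong metric regularity: a second subderivative criterion for definable prox-regular subdifferentials. arXiv:2611.17164 (2026)
20. Saks, S.: Theory of the Integral, 2nd edn. Monografie Matematyczne, Warsaw (1937)
21. Zhang, B., Zhu, J.: Pseudo metric subregularity and its stability in Asplund spaces. Positivity **25**, 469–494 (2021)
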